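# Replica Symmetric Relaxation and Correlation Lengths in Products of Positive Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider products of independent, identically distributed $R\times R$ matrices with positive entries. We ask whether the replica symmetric block of the replicated transfer matrix, at replica number zero, limits the correlation lengths of the other blocks. Its eigenvalues on smooth functions do not: already for $R=2$ the non-leading ones can be arbitrarily small while the replicon eigenvalue is arbitrarily close to one. Its worst-case relaxation length $\tau$ does. For every distribution, the product is nearly of rank one with probability at least $1/2$ after $CR^{13}(\ln R)^3\tau$ factors, and the correlation lengths are at most $CR^9(\ln R)^2\tau$, where $C$ is an absolute constant. The first bound needs a factor at least of order $R$, and the second at least of order $\ln R$.

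## I. INTRODUCTION

A product of independent positive matrices forgets the vector on which it acts. In disordered chains this is the decay of correlations, and a similar effect stabilizes the filter of a hidden Markov model. Forgetting has two meanings here. The *distribution* of the direction of the image may become independent of the initial vector, or the direction itself may do so in a given sample. The second property implies the first.

Weigt [1], extending work with Monasson on Ising chains [2], split the replicated transfer matrix into blocks labelled by Young diagrams. At replica number zero the symmetric block is the Markov operator of the direction, so it describes forgetting in distribution. The blocks $[-\lambda,\lambda]$ govern the moments of the connected correlation function, so they describe forgetting within a sample. Replica symmetry is said to break when a non-symmetric eigenvalue reaches one. Ref. [1] singles out $[-2,2]$, now called the replicon [3], as the first block that could do this independently of the symmetric one.

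We ask whether it really can. For a fixed distribution there is no transition, so the question concerns families of distributions, such as those obtained by lowering the temperature. Can a correlation length diverge while the symmetric block stays far from critical?

Exponential contraction for each fixed distribution is classical [4,5]. Its rate can be bounded by Birkhoff's coefficient [6,7], but this depends on ratios of the entries and degenerates at low temperature. For filters of finite hidden Markov models, the two kinds of forgetting are qualitatively equivalent [8]. For monotone Markov chains on finite ordered sets they are quantitatively equivalent [9], but the motion of the direction is in general not monotone. We know of no earlier comparison that is uniform in the distribution of the matrices.

The answer has two parts, both for independent, identically distributed matrices with strictly positive entries. The subleading symmetric eigenvalue gives no upper bound on the replicon eigenvalue (Theorem 1). For $R\ge3$ it gives none for the block $[-1,1]$ either, which corrects a statement of [1]. However, the number of steps that the symmetric block needs to relax from every initial condition bounds all correlation lengths, up to a polynomial in $R$ and uniformly in the distribution (Theorem 2). This is our main result.

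Sec. II fixes the notation, and Sec. III solves two distributions exactly. They are used in Sec. IV to prove Theorem 1. Theorem 2 is presented in Sec. V, and Sec. VI gives a summary. The longer calculations and proofs are in three appendices.

## II. THE TRANSFER MATRIX AT REPLICA NUMBER ZERO

Let $T_1,T_2,\dots$ be independent copies of a random $R\times R$ matrix $T$ with positive entries, $R\ge2$, and put $M_N=T_N\cdots T_1$. No moments are assumed. We write $e_j$ for the basis vectors, $\mathbf 1=\sum_je_j$, and $\|v\|=\max_iv_i-\min_iv_i$. Hilbert's metric on the rays of positive vectors is $d(x,x')=\|\ln x-\ln x'\|$.

The Jacobian of $\ln x\mapsto\ln Mx$ is the stochastic matrix $\pi(M,x)$, and its norm is Dobrushin's coefficient:

$$\pi(M,x)_{kj}=\frac{M_{kj}x_j}{(Mx)_k},\qquad \delta(M,x)=\sup_{\|v\|\le1}\|\pi v\|=1-\min_{k,l}\sum_j\min(\pi_{kj},\pi_{lj}).\tag{1}$$

In a chain with boundary weight $x$, $\pi(M_N,x)_{kj}$ is the Gibbs probability of $s_0=j$ given $s_N=k$. Hence, for any boundary weight at the other end,

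$$|\langle f(s_0)g(s_N)\rangle-\langle f(s_0)\rangle\langle g(s_N)\rangle|\le\|f\|\,\|g\|\,\delta(M_N,x).\tag{2}$$

By the chain rule, $\delta_N=\sup_x\mathbb E\,\delta(M_N,x)$ is submultiplicative. Integration along the segment from $\ln x$ to $\ln x'$ gives

$$d(Mx,Mx')\le d(x,x'),\qquad \mathbb E\,d(M_Nx,M_Nx')\le\delta_N\,d(x,x').\tag{3}$$

The diameter $\Delta(M)=\sup_{x,x'}d(Mx,Mx')=\max_{j,l}d(Me_j,Me_l)$ vanishes exactly when $M$ has rank one. Since $\pi_{kj}\ge e^{-\Delta}\pi_{lj}$, we have $\delta(M,x)\le1-e^{-\Delta(M)}$.

Consider continuous functions $\Phi(x,v)$ of a ray $x$ and of a vector $v$ modulo $\mathbf 1$, which are homogeneous polynomials of degree $\lambda$ in $v$. Those with finite norm $\sup_{x,\|v\|\le1}|\Phi|$ form a Banach space, on which we define

$$T^*\Phi(x,v)=\Phi\big(Tx,\pi(T,x)v\big),\qquad \mathcal L_\lambda=\mathbb E\,T^*.\tag{4}$$

The contraction $T^*$ is defined for any non-negative matrix without zero rows, and $(T'T)^*=T^*T'^*$. The operator found in [1] for the block $[-\lambda,\lambda]$ is the adjoint of $\mathcal L_\lambda$, written in affine instead of logarithmic coordinates. We take (4) as the definition, so no continuation in the replica number is needed.

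For $\lambda\ge1$ let $\Lambda_\lambda$ be the spectral radius of $\mathcal L_\lambda$. The correlation length is $\xi_\lambda=-1/\ln\Lambda_\lambda$.

The symmetric block is $\mathcal L_0f(x)=\mathbb Ef(Tx)$. Its action on functions with bounded continuous gradient in $\ln x$, modulo constants, is the restriction of $\mathcal L_1$ to gradients. We call the spectral radius of this restriction $\Lambda_{\rm RS}$. It bounds every symmetric eigenvalue with a non-constant eigenfunction that is smooth on the closed simplex. Some regularity is necessary, because on merely measurable functions even a fixed invertible matrix has no gap.

For $\Phi_0=\sum_{k<l}(v_k-v_l)^2$, the Cauchy–Schwarz inequality gives $\delta_N^2\le R\sup_x\sum_j\mathcal L_2^N\Phi_0(x,e_j)$. The norm of $\mathcal L_1^N$ is at most $\delta_N$, so

$$\Lambda_{\rm RS}^2\le\Lambda_1^2\le\Lambda_2\le1.\tag{5}$$

## III. SOME REMARKS ON STABLE DISTRIBUTIONS

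Let the entries of $T$ be independent with $\mathbb Ee^{-aT_{ij}}=e^{-a^\alpha}$, where $0<\alpha<1$. It is known that the direction then reaches equilibrium in one step [10]; see [11] for symmetric stable laws. We need the next two blocks as well.

Put $w_j(x)=x_j^\alpha/\sum_lx_l^\alpha$ and normalize $\sum_lx_l^\alpha=1$. For each $i$, the numbers $T_{ij}x_j$ can be realized as the increments of a stable subordinator over a partition of $[0,1]$ into intervals of lengths $w_j$. Its total increment is $S_i=(Tx)_i$. The law of $S=(S_i)$ does not depend on $x$, so $\mathcal L_0$ has rank one.

Given the sizes of the jumps, their positions are independent and uniform. The numbers $(\pi v)_i$ are therefore conditionally independent, with common mean $\bar v=\sum_jw_jv_j$ and variances $q_iV(x,v)$. Here $V(x,v)=\sum_jw_j(v_j-\bar v)^2$, and $q_i$ is the sum of the squared jumps divided by $S_i^2$. Thus

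$$\mathcal L_1=0,\qquad \mathcal L_2\Phi=\chi(\Phi)\,V,\qquad \chi(\Phi)=\mathbb E\sum_iq_i\Phi(S,e_i),\tag{6}$$

and

$$\Lambda_2=\chi(V)=\mathbb E\sum_iq_i\,w_i(S)\big(1-w_i(S)\big)>0.\tag{7}$$

Now let $\alpha\to0$. Then $q_i\to1$ in probability, since $\mathbb Eq_i=1-\alpha$ [12]. Also $S_i^{-\alpha}$ tends in law to a standard exponential variable $X_i$, because $(X/S_i)^\alpha$ is exactly exponential for an independent exponential $X$. Hence

$$1-\Lambda_2\to R\,\mathbb E(1+X_R\Sigma)^{-2}\le R\,\mathbb E\,\Sigma^{-1},\qquad \Sigma=\sum_{i<R}X_i^{-1}.$$

Let $X_{(k)}$ be the order statistics of $X_1,\dots,X_{R-1}$, and let $H=\sum_{k<R}1/k>\ln R$. We have $\mathbb EX_{(k)}\le k/(R-k)$, and Cauchy–Schwarz gives $H^2\le\Sigma\sum_kX_{(k)}/k^2$. Therefore $R\,\mathbb E\,\Sigma^{-1}\le2/H$. For small $\alpha$ it follows that

$$\Lambda_2\ge1-\frac2{\ln R},\qquad \xi_2\ge\tfrac12\ln R-1.\tag{8}$$

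This logarithm is the coalescence time known from solvable population models with selection [13,14].

The second distribution concerns $[-1,1]$. The divergence maps eigenfunctions of this block to symmetric ones, and [1] concludes that the two blocks have the same eigenvalues, apart from the eigenvalue one. For $R=2$ this is correct, because every field of degree one is a gradient (see also [3]). For $R\ge3$ an eigenfunction can have zero divergence.

In App. A we deform the stable law with $R=3$ and $\alpha=1/2$ so that $\mathcal L_0$ is unchanged, while

$$\mathcal L_1\Phi=\chi(\Phi)\,\omega,\qquad \omega(x,v)=w_1w_2(v_1-v_2).\tag{9}$$

Here $\chi$ is a new linear functional, which satisfies $\chi(M^*\omega)>0$ for every non-negative $M$ with $\det M>0$. In particular $\mathcal L_1$ has a positive eigenvalue although $\mathcal L_0$ has rank one.

## IV. THE REPLICA SYMMETRIC EIGENVALUES

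We now amplify these examples.

**Theorem 1.** *Fix $R\ge2$.*

*(a) As the distribution of $T$ varies, the closure of the set of pairs $(\Lambda_{\rm RS},\Lambda_2)$ is $\{(a,b):a\ge0,\ a^2\le b\le1\}$.*

*(b) For every $\varepsilon>0$ there is a distribution with bounded $\ln T_{ij}$ such that $\Lambda_{\rm RS}<\varepsilon$ and $\mathcal L_2$ has an isolated eigenvalue of modulus greater than $1-\varepsilon$. For $R\ge3$ the same statement holds with $\mathcal L_1$ in place of $\mathcal L_2$.*

To prove this, let $Q$ be a random matrix from Sec. III. For $\lambda=2$ it is the stable one, and we put $\omega=V$. For $\lambda=1$ and $R=3$ it is the deformed one. In both cases $\mathbb E\,Q^*\Phi=\chi(\Phi)\omega$ in degree $\lambda$, and $\mathbb E\,Q^*$ annihilates gradients.

Fix $0<\kappa<1$. Let $\Pi$ be the orthogonal projection on $(1,\sigma,\dots,\sigma)$, with $\sigma>0$, and put

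$$A=\kappa I+(1-\kappa)\Pi,\qquad A_0=\lim_{\sigma\to0}A={\rm diag}(1,\kappa,\dots,\kappa).$$

We have $\Delta(A^m)=O(\kappa^m)$, and the Jacobian at the fixed ray acts as multiplication by $\kappa$. So $A^*$ has spectral radius $\kappa^\lambda$ in degree $\lambda$, and $\kappa$ on gradients. For an integer $n\ge2$ and $p=1/n$, choose

$$T=\begin{cases}A&\text{with probability }1-p,\\ QA_0^{-n}&\text{with probability }p.\end{cases}\tag{10}$$

The rare factor undoes about $n$ steps of drift without being seen by the symmetric spectrum: $\Lambda_{\rm RS}=(1-p)\kappa$.

With $\omega'=(A_0^{-n})^*\omega$ we have $\mathcal L_\lambda\Phi=(1-p)A^*\Phi+p\chi(\Phi)\omega'$. For $\Lambda>\kappa$, the field $(\Lambda-(1-p)A^*)^{-1}\omega'$ is therefore an eigenvector with eigenvalue $\Lambda$ whenever

$$F(\Lambda):=p\sum_{m\ge0}(1-p)^m\Lambda^{-m-1}c_m=1,\qquad c_m=\chi\big((A_0^{-n}A^m)^*\omega\big).\tag{11}$$

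All $c_m$ are non-negative, by (6) or by the property stated after (9). By dominated convergence, $c_n\to\chi(\omega)>0$ as $\sigma\to0$.

Given $\Lambda_*\in(\kappa,1)$, take first $n$ large and then $\sigma$ small. The term $m=n$ alone makes $F(\Lambda_*)>1$. Since $F$ is continuous and vanishes at infinity, there is an eigenvalue above $\Lambda_*$. It is isolated and of finite multiplicity, because $\mathcal L_\lambda$ is a rank-one perturbation of an operator with spectral radius below $\kappa$.

Hence $(\kappa,1)$ belongs to the closure in (a), and $T=A$ gives $(\kappa,\kappa^2)$. Replacing $T$ by a positive rank-one matrix with probability $1-t$ multiplies both coordinates by $t$. The resulting points are dense in the region allowed by (5), which proves (a).

For (b), condition $Q$ on a large bound for all $|\ln Q_{ij}|$. This changes the operators by arbitrarily little in norm. The spectral radius is upper semicontinuous, and isolated eigenvalues of finite multiplicity persist [15]. To pass from three states to $R>3$, replace $T$ by $UTU'$, where $U$ copies the third coordinate and $U'$ averages the copies. Since $U'U=I$, no non-zero spectrum changes. ∎

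## V. TWO-POINT CORRELATIONS

In (10) the direction drifts for a long time before exponential convergence sets in, and the eigenvalues do not register this delay. We therefore measure the symmetric block differently.

The *relaxation length* $\tau$ is the least $N\ge1$ with the following property: for any non-zero $x,x'\ge0$, the laws of the rays of $M_Nx$ and $M_Nx'$ have a coupling with $\mathbb P(d\le1)\ge1/2$. The two vectors may be propagated through different samples, so $\tau$ depends on $\mathcal L_0$ alone. It is at most the mixing time of the direction in total variation.

The *coalescence length* $\ell$ is the least $N\ge1$ with $\mathbb P(\Delta(M_N)\le1)\ge1/2$. Here one sample must serve for all initial vectors. Clearly $\tau\le\ell$, and $\ell<\infty$ by Birkhoff's contraction theorem [4].

**Theorem 2.** *There is an absolute constant $C$ such that, for all $R\ge2$ and all distributions of positive matrices:*

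*(a) $\delta_N\le2^{-\lfloor N/L\rfloor}$ for all $N$, with an integer $L\le CR^9(\ln R)^2\tau$;*

*(b) $\tau\le\ell\le CR^{13}(\ln R)^3\tau$.*

*Moreover:*

*(c) For every $R\ge3$ there is a distribution with bounded $\ln T_{ij}$ for which $\tau=1$, $\delta_{R-2}\ge0.9$ and $\ell\ge R-1$.*

Part (a) bounds the averaged correlations through (2), and it gives

$$\xi_\lambda\le L/\ln2\qquad\text{for all }\lambda\ge1.\tag{12}$$

The stable laws have $\tau=1$. By (8), the dependence on $R$ cannot be removed even from this asymptotic statement.

There are two further consequences. Every $2\times2$ minor of $M_N$ is bounded in modulus by $\delta(M_N,\mathbf 1)\max_k(M_N\mathbf 1)_k^2$. If $\mathbb E|\ln T_{ij}|<\infty$, the Borel–Cantelli lemma then shows that the first two Lyapunov exponents differ by at least $(\ln2)/L$. Also, $\ell$ is unchanged by transposing $T$. The relaxation lengths from the two ends of the chain therefore agree up to the factor in (b).

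Parts (a) and (b) are proved in Apps. B and C. The idea for (a) is to consider the free energy needed to force all final states through one common earlier state. This cost decreases as the chain is extended, and each decrement is at least a cost of the same kind with a pinned boundary spin. After relaxation a pinned boundary looks like any other, so the decrements cannot stay long on one energy scale. A second use of relaxation shows that only polynomially many scales matter, however low the temperature.

To prove (c), put $h_k=(6R)^k$. Let every row of $A$ be $(1,e^{-3h_2},\dots,e^{-3h_R})$, except that $A_{k,k-1}=e^{3h_{k-1}}$ for $k\ge3$. Take

$$T={\rm diag}(1,e^{u_2},\dots,e^{u_R})\,A,$$

with independent $u_k$ uniform on $[-h_k,h_k]$. For every $x$,

$$\ln\frac{(Tx)_k}{(Tx)_1}=u_k+c_k(x),\qquad 0\le c_k(x)\le h_k/R.$$

The laws for two initial vectors differ by at most $(R-1)/(2R)$ in total variation, so $\tau=1$.

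Starting from $\mathbf 1$, we have $|\ln(x_k/x_1)|\le2h_k$ at all times. Hence at each step $\pi_{11}$ and all $\pi_{k,k-1}$ with $k\ge3$ are at least $1-2e^{-h_2}$. The entries $(1,1)$ and $(R,2)$ of $\pi(M_{R-2},\mathbf 1)$ thus exceed $0.99$. In every sample $\delta(M_{R-2},\mathbf 1)\ge0.9$, and so $\Delta(M_{R-2})>1$. ∎

## VI. SUMMARY AND OUTLOOK

For independent, identically distributed positive matrices, the criterion of [1] for replica symmetry breaking can be approached arbitrarily closely while all non-leading symmetric eigenvalues tend to zero. At fixed $R$ it cannot be approached unless the symmetric relaxation length diverges.

The largest possible ratio $\ell/\tau$ lies between two powers of $R$; we have not optimized the upper exponent. For $\xi_2/\tau$ our bounds are further apart, of orders $\ln R$ and $R^9(\ln R)^2$. We expect the logarithm to be correct but have no proof. This matters for strips, where $R$ is exponential in the width.

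## APPENDIX A: CALCULATION OF THE BLOCK $[-1,1]$

Take $R=3$ and $\alpha=1/2$. The density $f_t(s)=t(4\pi s^3)^{-1/2}e^{-t^2/4s}$ has Laplace transform $e^{-t\sqrt a}$. For a positive matrix $t$ of parameters put $p_t(T)=\prod_{i,j}f_{t_{ij}}(T_{ij})$, and define

$$p=p_{t\equiv1}+\gamma\,\Omega p_t\big|_{t\equiv2},\qquad \Omega=\frac{\partial^2}{\partial t_{11}\partial t_{22}}-\frac{\partial^2}{\partial t_{12}\partial t_{21}}.\tag{A1}$$

The operator $\Omega$ is John's ultrahyperbolic operator [16]. Near $t=2$, both $f_t$ and $|\partial_tf_t|$ are bounded by a constant times $f_1$. So we may differentiate under integrals, and $p$ is a probability density for small $\gamma>0$.

Normalize $x$ as in Sec. III. Under $p_t$, the vector $Tx$ has the law of $(r_i^2S_i)_i$, where $r=tw$. Since $\Omega$ annihilates every function of $tw$, the deformation leaves $\mathcal L_0$ unchanged.

Let $\Phi=\sum_i\Phi_i(x)v_i$. The argument of Sec. III shows that the average of $T^*\Phi$ under $p_t$ is

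$$\sum_{i,j}g_i(tw)\,t_{ij}w_jv_j,\qquad g_i(r)=r_i^{-1}\,\mathbb E\,\Phi_i(r_1^2S_1,r_2^2S_2,r_3^2S_3).$$

When $\Omega$ is applied, the second derivatives of the $g_i$ cancel, and $(\partial_2g_1-\partial_1g_2)w_1w_2(v_1-v_2)$ remains. The first term of (A1) contributes nothing, by (6). This proves (9) with $\chi(\Phi)=\gamma(\partial_2g_1-\partial_1g_2)(2,2,2)$.

If $\Phi$ has bounded derivatives in $y=\ln x$, this becomes

$$\chi(\Phi)=\frac\gamma2\,\mathbb E\,{\rm curl}\,\Phi(S),\qquad {\rm curl}\,\Phi=\frac{\partial\Phi_1}{\partial y_2}-\frac{\partial\Phi_2}{\partial y_1}.\tag{A2}$$

One finds ${\rm curl}\,\omega=w_1w_2w_3>0$. The rays form a plane, so

$${\rm curl}(M^*\omega)(x)=\det\pi(M,x)\,({\rm curl}\,\omega)(Mx).$$

This has the sign of $\det M$, which gives the required positivity. Finally, $\chi$ is an eigenvector of the adjoint operator and vanishes on gradients. It is the divergence-free eigenfunction mentioned in Sec. III.

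## APPENDIX B: PROOF OF THEOREM 2(a)

Here and in App. C, $C$ denotes varying absolute constants.

**(i) Relaxation.** Let bounded Borel functions $f,g$ of the ray satisfy $f(z)-g(z')\le1_{\{d(z,z')>1\}}$. Then $\mathcal L_0^\tau f(x)-\mathcal L_0^\tau g(x')$ is always at most $1/2$. By (3) it is at most $0$ when $d(x,x')\le1$. So the pair $2\mathcal L_0^\tau f,\ 2\mathcal L_0^\tau g$ satisfies the same condition.

Call a product $B$ of $h\tau$ factors a *segment*, and put $\eta=2^{-h}$. Iteration gives

$$\mathbb P(Bx\in\mathcal A)\le\mathbb P(Bx'\in\mathcal A')+\eta\tag{B1}$$

for all non-zero $x,x'\ge0$, whenever $\mathcal A'$ contains every ray within distance one of a ray of $\mathcal A$. The vectors and sets may be random if they are independent of $B$.

We use (B1) with the following fact: the logarithm of a ratio of two positive, increasing, 1-homogeneous functions is 1-Lipschitz for $d$.

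Put $K=28R^5$. An integer $m\le CR^8\ln R$, depending only on $R$, will be fixed in (vi). Choose $h\le C\ln R$ such that $\eta\le\min(1/K,1/m)$.

**(ii) Marks.** For a real random variable $Z$ let $t_i=\inf\{t:\mathbb P(Z\le t)\ge i/K\}$, $1\le i<K$. We call the numbers $t_i$ and $t_{i+1}-t_i$ the *marks* of $Z$. There are fewer than $2K$. An interval containing no $t_i$ has probability at most $1/K$. We also have:

> (M) If $[c/K,b]$ contains no mark, every interval $J$ of length at most $b$ contains an interval $J'$, possibly empty, of length at most $c$ with $\mathbb P(Z\in J\setminus J')\le2/K$.

Indeed, take the convex hull of the $t_i$ in $J$. Their consecutive spacings are at most $b$, hence less than $c/K$.

**(iii) A decreasing cost.** Let $G(y)=(y_1\cdots y_R)^{1/R}$ and define

$$D(M,x)=\ln\frac{G(Mx)}{\sum_jG(Me_j)x_j}=-\ln\sum_j\prod_k\pi(M,x)_{kj}^{1/R}.\tag{B2}$$

The last sum is Matusita's affinity [17] of the rows of $\pi$. It is at most one by the inequality of arithmetic and geometric means, so $D\ge0$. Both $D$ and $\epsilon_{kj}(M,x)=-\ln\pi(M,x)_{kj}$ are 1-Lipschitz in $x$.

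Choose $j$ to minimize $\sum_k\epsilon_{kj}$, and then $k$ to maximize $\epsilon_{kj}$. For these indices

$$D\le\epsilon_{kj}\le R(D+\ln R).\tag{B3}$$

By definition, $G(MBe_j)=e^{D(M,Be_j)}\sum_iG(Me_i)B_{ij}$. Multiplying by $x_j$ and summing gives the basic inequality

$$D(MB,x)\le D(M,Bx)-\min_jD(M,Be_j).\tag{B4}$$

Take independent segments $B_1,\dots,B_m$. Put $U_n=B_1\cdots B_n$ and $\mathcal F_n=\sigma(B_1,\dots,B_n)$. For $1\le n<m$ define

$$b_n=\min_jD(U_n,B_{n+1}e_j),\qquad D_n=D(U_n,B_{n+1}\cdots B_m\mathbf 1).$$

Then (B4) yields

$$b_n+b_{n+1}+\dots+b_{m-1}\le D_n.\tag{B5}$$

From now on $3\le n<m$.

**(iv) No scale is visited often.** For $t>0$ let $\nu_t$ count the $n$ with $b_{n-2}\ge t$ and $b_n<2t$. A union bound over $j$ and (B1) give

$$\mathbb P(b_n<2t\mid\mathcal F_n)\le R\,\mathbb P(D_n\le2t+1\mid\mathcal F_n)+R\eta.\tag{B6}$$

Let $n_0$ be the first index with $D_{n_0}\le2t+1$, if there is one. By (B5), at most $2+1/t$ indices $i\ge n_0$ have $b_i\ge t$. So in every sample at most $4+1/t$ indices $n$ satisfy both $b_{n-2}\ge t$ and $D_n\le2t+1$.

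Multiply (B6) by the $\mathcal F_n$-measurable indicator of $b_{n-2}\ge t$, take expectations and sum. Since $m\eta\le1$,

$$\mathbb E\nu_t\le R(5+1/t).\tag{B7}$$

**(v) Scales far from the marks are unlikely.** Let $B,B'$ be independent segments and $z=B'\mathbf 1$. Collect the marks of all the variables

$$\epsilon_{lj}(B,z)\qquad\text{and}\qquad Y_{il}=\ln\frac{(Bz)_l}{(Bz)_i}.$$

There are at most $4R^2K$. Suppose that $32\ln R\le a\le b$ and that $[a/(8K),3b]$ contains no mark. We claim that for every fixed positive $M$ and all $k,j$,

$$\mathbb P\big(a\le\epsilon_{kj}(MB,z)\le b\big)\le6R^2/K.\tag{B8}$$

Write $p_i=\pi(M,Bz)_{ki}$ and $q_i=\pi(B,z)_{ij}$, so that $e^{-\epsilon_{kj}(MB,z)}=\sum_ip_iq_i$. On the event in (B8) there are $i,l$ with

$$p_i\ge1/R,\qquad q_i\le Re^{-a},\qquad p_lq_l\ge e^{-b}/R.$$

If $q_l\le e^{-a/4}$, then $\epsilon_{lj}(B,z)$ lies in $[a/4,b+\ln R]$, which contains no mark. Summed over $l$, this case has probability at most $R/K$.

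Now fix $i,l$ and suppose $q_l>e^{-a/4}$. We shift one energy, as in Wegner's estimate [18]. Replace $z$ by $z+e^{3a/4}z_je_j$. This changes $Y_{il}$ to $\tilde Y_{il}$, where

$$\tilde Y_{il}-Y_{il}=\ln\frac{1+e^{3a/4}q_l}{1+e^{3a/4}q_i}\in[a/4,a].$$

Furthermore, $Y_{il}-\ln(M_{ki}/M_{kl})=\ln(p_l/p_i)$ lies in $[-b-\ln R,\ln R]$. Hence $Y_{il}$ and $[\tilde Y_{il}-1,\tilde Y_{il}+1]$ lie in a deterministic interval $J$ of length at most $3b$.

Take $J'$ from (M), applied to $Y_{il}$ with $c=a/8$. Since $a/8>1$, one of the following holds:

- $Y_{il}\in J\setminus J'$, which has probability at most $2/K$;
- $[\tilde Y_{il}-1,\tilde Y_{il}+1]\subset J\setminus J'$, which by (B1) has probability at most $2/K+\eta$.

Summation over $i,l$ proves (B8).

Next, suppose that $64\ln R\le s\le t$ and that $[s/(16K),6Rt]$ contains no mark. If $s\le b_n\le t$, then by (B3) one of the $R^3$ variables $\epsilon_{kj}(U_n,B_{n+1}e_{j'})$ lies in $[s,R(t+\ln R)]$. By (B1) we may replace $e_{j'}$ by $\mathbf 1$ at cost $\eta$, enlarging the interval to $[s/2,2Rt]$. Applying (B8) with $M=U_{n-1}$ gives

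$$\mathbb P(s\le b_n\le t\mid\mathcal F_{n-1})\le R^3(6R^2/K+\eta)\le\tfrac14.\tag{B9}$$

**(vi) Counting.** Divide $[1/R,\infty)$ into cells $[2^r/R,2^{r+1}/R)$, $r\ge0$. Call a cell *marked* if it meets $[0,64\ln R]$, or meets $[q/(6R),16Kq]$ for some positive mark $q$. At most $CR^7\ln R$ cells are marked. Join the other cells into maximal intervals, called *gaps*.

The marked cells, the gaps and $[0,1/R)$ partition $[0,\infty)$. Estimate (B9) applies to every compact subinterval of a gap, and hence to the gap itself. Since $b_{n-2}$ is $\mathcal F_{n-1}$-measurable, $b_{n-2}$ and $b_n$ lie in the same gap with probability at most $1/4$.

Now count the $n$ for which they lie in different pieces or in the same marked cell. Let $t$ be the left endpoint of a marked cell or a gap. Downward passages across $t$, and stays in $[t,2t)$, are all counted by $\nu_t$. Along the even indices, and along the odd ones, upward and downward passages alternate. The count is therefore at most $\sum_t(2\nu_t+2)$.

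By (B7) and $\sum_t1/t\le2R$, its expectation is at most $C_0R^8\ln R$, with an absolute constant $C_0$. Choose $m=3+\lceil4C_0R^8\ln R\rceil$. The only remaining possibility is that both values lie in $[0,1/R)$. Averaging over $n$, we find an index with

$$\mathbb P(b_n<1/R)\ge\tfrac12.\tag{B10}$$

**(vii) Contraction.** For $k\ne l$, the Hölder and Cauchy–Schwarz inequalities give

$$e^{-RD}\le\Big(\sum_j\sqrt{\pi_{kj}\pi_{lj}}\Big)^2\le2\sum_j\min(\pi_{kj},\pi_{lj}).$$

So $D(M,x)<1/R$ implies $1-\delta(M,x)\ge1/(2e)$. If $d(x,x')\le1$, each entry of $\pi$ changes by at most a factor $e$, and then $1-\delta(M,x')\ge1/(2e^2)$.

By (B10), some $j$ satisfies $D(U_n,B_{n+1}e_j)<1/R$ with probability at least $1/(2R)$. By (B1), for every $x$ we have $1-\delta(U_n,B_{n+1}x)\ge1/(2e^2)$ with probability at least $1/(2R)-\eta\ge1/(4R)$. The chain rule now gives

$$\delta_{mh\tau}\le1-\frac1{60R}.$$

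Submultiplicativity proves (a) with $L=60Rmh\tau\le CR^9(\ln R)^2\tau$. ∎

## APPENDIX C: PROOF OF THEOREM 2(b)

Part (a) and (3) contract distances by a fixed factor. The initial diameter can be arbitrarily large, however, so we must count scales once more.

Put $\theta=1/(100R^2)$, and now let $K=32R^2$. A segment $B$ is now a product of $N\le CL\ln R$ factors, with $\delta_N\le\theta$. Collect the marks of the variables $W_{jl}=\ln(B_{1j}/B_{1l})$ and add the mark $\ln R$. There are at most $64R^4$ in all.

Fix positive $x,x'$ at distance $d$, and put $Z_k=\ln[(Bx)_k/(Bx')_k]$. All $Z_k$ lie in a deterministic interval of length $d$. The new distance is $d^+=\max_kZ_k-\min_kZ_k$.

**(i)** For real $s$ let $y=x+e^sx'$ and $v_j=x_j/y_j\in[0,1]$. Then $(\pi(B,y)v)_k=(1+e^{s-Z_k})^{-1}$. If $\min_kZ_k\le s-1$ and $\max_kZ_k\ge s+1$, it follows that $\delta(B,y)\ge\tanh(1/2)>1/3$. By Markov's inequality,

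$$\mathbb P\big(\min_kZ_k\le s-1,\ \max_kZ_k\ge s+1\big)\le3\theta.\tag{C1}$$

**(ii)** Suppose that $16\ln R\le a\le d$ and that $[a/(8K),2d]$ contains no mark. Fix $j,l$ and consider the event that they maximize $B_{1j}x_j$ and $B_{1l}x'_l$, respectively. On this event

$$|Z_1-W_{jl}-\ln(x_j/x'_l)|\le\ln R.$$

Thus $W_{jl}$ lies in a deterministic interval of length at most $2d$. Apply (M) with $c=a/8$. Outside an event of probability at most $2/K$, we obtain $|Z_1-s_{jl}|\le a/8$ for a deterministic number $s_{jl}$.

If also $d^+\ge a$, some $Z_k$ is at distance at least $a/2$ from $Z_1$. The event in (C1) then occurs at one of the two points $s_{jl}\pm a/4$. Summing over $j,l$,

$$\mathbb P(d^+\ge a)\le R^2(2/K+6\theta)<\tfrac18.\tag{C2}$$

**(iii)** Suppose $2d\ge\ln R$, and let $q$ be the largest mark not exceeding $2d$. Estimate (C2) holds for all $a>8Kq$, trivially so if $a>d$. Hence $d^+\le8Kq$ with probability at least $7/8$.

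Given this, (3) shows that two more segments bring the distance below $q/2$, except with probability at most $16K\theta^2<1/8$. Thus, as long as $[\ln R,2d]$ contains a mark, three segments remove one with conditional probability at least $3/4$. Distances never increase, so marks do not return.

Compare with a binomial variable and use Chebyshev's inequality. After $128R^4$ triples of segments we have $2d<\ln R$, except with probability at most $1/(4R)$. One more segment gives $d\le1/2$, except with probability at most $\theta\ln R\le1/(4R)$.

Apply this, conditionally on $T_1$, to the $R-1$ pairs $T_1e_1,\ T_1e_j$. With probability at least $1/2$, all columns of the product are within distance $1/2$ of the first, and then $\Delta\le1$. The number of factors used is at most $CR^4L\ln R\le CR^{13}(\ln R)^3\tau$. ∎
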